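\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1.9cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\eps}{\varepsilon}

\title{\bf Bandit Portfolios of Dependent Arms\\ Under Distortion Risk Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner repeatedly divides one unit among $K$ sub-Gaussian arms with unknown and arbitrary dependence, and observes only the reward of the resulting portfolio. The $n$ rounds are i.i.d., and regret is the average excess risk of the chosen portfolios. We determine the minimax rate, for fixed $K$ and up to logarithmic factors, for every distortion risk measure whose distortion is Lipschitz with a derivative of bounded variation. There are only two cases. If the distortion is concave or convex, the rate is $n^{-1/2}$, with a constant polynomial in $K$. For every other such distortion it is $n^{-\min\{1/2,\,2/(K+1)\}}$. Thus, among those of these risk measures that dominate the expected loss, the coherent ones are exactly the ones that can be learned with an exponent independent of $K$. The slow rate persists when all correlations are known, whereas independent arms allow regret $O(Kn^{-1/3})$. For value-at-risk, with bounded arms and under density bounds, we show that the minimax rate is $n^{-1/K}$.
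\end{abstract}

\section{Introduction}\label{sec:intro}

In a multi-armed bandit (MAB) problem, a learner must find out which of $K$ actions is best while bearing the consequences of each trial. In finance, insurance and medicine, the textbook model needs three changes. The learner cares about risk as well as mean reward, the arms share sources of randomness, and a decision is usually a combination of arms, such as a mix of business lines or of drugs.

Hu, Charpentier, Ghossoub and Schied \cite{HCGS} bring these features together under the mean-variance criterion. Their arms are sub-Gaussian and may be dependent, and their learner may draw convex combinations from a finite list. In their experiments, neither combining arms nor correlating them has much effect on regret. They leave a closer study of dependence open.

We ask what dependence costs when all convex combinations are allowed, and how this cost varies with the measure of risk. We work with distortion risk measures. This family contains conditional value-at-risk (CVaR), range value-at-risk (RVaR) and mean-Gini criteria, and has value-at-risk (VaR) as a limiting case. Throughout, regret is averaged over the $n$ rounds.

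\subsection{Related Work}

Mean-variance bandits were introduced by Sani, Lazaric and Munos \cite{SLM}, and Vakili and Zhao \cite{VZ} proved lower bounds for them. For finitely many actions, CVaR and broader criteria are treated in \cite{GST,CMZ,CT}. Bounds of this type, like those of \cite{HCGS}, grow with the number of actions. Work on a continuum of actions takes three main forms.

\begin{itemize}
\item \textit{Structured models.} Du, Wang, Fang and Huang \cite{DWFH} study mean-variance portfolios of correlated arms, and obtain regret $\widetilde O(n^{-1/3})$ under the feedback used here. Their objective is determined by two moments. Dey, Bhore and Ghosh \cite{DBG} treat prospect-theoretic criteria in kernel and related models.

\item \textit{Convex objectives.} Cardoso and Xu \cite{CX} adapt the algorithm of Agarwal et al.\ \cite{AFHKR} to CVaR. They obtain the rate $n^{-1/2}$ with polynomial dependence on the dimension, and also consider finite mixtures of CVaRs.

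\item \textit{Lipschitz objectives.} Treating risk as an arbitrary Lipschitz function on the $(K-1)$-dimensional simplex leads to the rate $n^{-1/(K+1)}$ \cite{KSU}. Torossian, Garivier and Picheny \cite{TGP} develop methods of this type for quantiles and CVaR.
\end{itemize}

These results do not settle what happens without convexity. Lower bounds for Lipschitz objectives do not apply, because the reward laws of different portfolios cannot be prescribed separately: they are all projections of one joint law. The question has practical content, since Cont, Deguest and Scandolo \cite{CDS} recommend non-convex measures such as RVaR for their statistical robustness.

\subsection{Contributions}

Call a distortion \emph{regular} if it is Lipschitz and its derivative has bounded variation. For arbitrarily dependent arms, we prove the following minimax rates. They hold for fixed $K\ge2$, up to powers of $\log n$.

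\begin{center}
\begin{tabular}{|l|l|c|}
\hline
Criterion & Arms & Rate\\ \hline
regular, concave or convex (e.g.\ CVaR) & sub-Gaussian & $n^{-1/2}$\\
regular, any other shape (e.g.\ RVaR) & sub-Gaussian & $n^{-\min\{1/2,\,2/(K+1)\}}$\\
VaR & bounded, with density bounds & $n^{-1/K}$\\ \hline
\end{tabular}
\end{center}

The first line is known in essence \cite{CX}, and we prove it to complete the classification. The second line is our main result. To our knowledge, both bounds in the second and third lines are new.

The lower bound in the second line holds for every continuous distortion that is neither concave nor convex. We construct a joint law under which all portfolios have exactly the same risk, and then hide a better portfolio in one direction. Hiding a moment-matching perturbation in a direction is an idea from the statistical-query lower bounds of Diakonikolas, Kane and Stewart \cite{DKS}. We add the exact cancellation of risk, and a component with Cauchy tails that masks the perturbation and gives the sharp exponent.

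For $K\ge3$, the matching upper bound doubles the exponent of the Lipschitz approach. It uses two facts. First, the problem splits into about $\eps^{-(K-1)/2}$ convex problems, and one that finds the optimum can be solved without accurately evaluating any bad portfolio. The splitting is in the spirit of Toland's duality \cite{To} and Dudley's approximation of convex bodies \cite{Du}. Second, since all rewards are projections of one vector, evaluating a portfolio to accuracy $\eps$ takes about $1/\eps$ pulls instead of $1/\eps^2$, after a cost that is paid once. Here we combine multilevel estimation \cite{Gi} with an online analogue of barycentric spanners \cite{AK}.

Section~\ref{sec:problem} sets up the model. Section~\ref{sec:alg} describes the algorithm and states the results. All proofs are in Section~\ref{sec:proofs}.

\section{Problem Formulation}\label{sec:problem}

Let $K\ge2$ and $d:=K-1$. The reward vectors $\X_1,\X_2,\dots$ are independent copies of $\X=(X^1,\dots,X^K)$. We write $\mathcal P_K$ for the set of laws of $\X$ such that
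\[
|\E X^i|\le1,\qquad \E e^{\lambda(X^i-\E X^i)}\le e^{\lambda^2/2}\qquad(\lambda\in\R,\ i=1,\dots,K).
\]
Other bounds reduce to these by scaling. The class contains all laws on $[0,1]^K$ and places no restriction on the dependence between arms.

A \emph{portfolio} is a point of $\W:=\{w\in\R^K_+:\sum_iw_i=1\}$. Its reward $Y_w:=w^\top\X$ satisfies the same two conditions, so $\E Y_w^2\le2$. In round $t$, a possibly randomized policy chooses $w_t\in\W$ from past observations, and then sees only $w_t^\top\X_t$. We call this a \emph{pull} of $w_t$.

A \emph{distortion} is a continuous nondecreasing function $g$ on $[0,1]$ with $g(0)=0$ and $g(1)=1$. The risk of a reward $Y$ with quantile function $q_Y$ is
\[
\varrho_g(Y):=-\int_0^1q_Y(u)\,dg(u).
\]
This risk measure is coherent exactly when $g$ is concave \cite[Chapter~4]{FS}. It dominates the expected loss $-\E Y$ exactly when $g(u)\ge u$ for all $u$.

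\begin{example}
CVaR has $g(u)=\min\{u/\alpha,1\}$, and the mean-Gini criterion has $g(u)=u+\lambda u(1-u)$ with $0\le\lambda\le1$. Both are concave. RVaR has $g(u)=\min\{(u-\alpha)_+/(\beta-\alpha),1\}$ with $0<\alpha<\beta<1$, which is neither concave nor convex. These distortions are regular, as is every distortion in $C^2[0,1]$.
\end{example}

Put $f(w):=\varrho_g(Y_w)$, $f^*:=\min_\W f$ and $\Delta(w):=f(w)-f^*$. The regret of a policy and the minimax regret are
\[
\Reg_n:=\frac1n\sum_{t=1}^n\Delta(w_t),\qquad
\Reg_n^*(g,K):=\inf_{\text{policies}}\ \sup_{P\in\mathcal P_K}\E_P[\Reg_n].
\]

\begin{remark}
This is the notion of regret in \cite{DWFH} and the pseudo-regret of \cite{CX}. The papers \cite{SLM,HCGS} instead apply their criterion to the empirical distribution of the whole reward sequence. We make no claim about that notion.
\end{remark}

\section{RAPS Algorithm}\label{sec:alg}

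We now describe the Risk-Aware Proximal Search (RAPS) algorithm. A regular distortion has a derivative of the form $g'(u)=\nu((u,1])$, where $\nu=\nu_+-\nu_-$ is a finite signed measure on $(0,1]$. The formula of Rockafellar and Uryasev \cite{RU} states that
\begin{equation}\label{eq:RU}
T_\alpha(w):=-\int_0^\alpha q_{Y_w}(u)\,du=\inf_{x\in\R}\big\{\E(x-Y_w)_+-\alpha x\big\},\qquad 0<\alpha\le1 .
\end{equation}
Hence $T_\alpha$ is convex on $\R^K$, vanishes at $0$, and is $2$-Lipschitz for the $\ell_1$-norm. By Fubini's theorem,
\[
f=f_+-f_-,\qquad f_\pm:=\int T_\alpha\,\nu_\pm(d\alpha),
\]
and $f_+,f_-$ are convex. If $g$ is concave, then $f=f_+$. If $g$ is convex, then $\nu\le0$ on $(0,1)$, and $f$ is concave because $T_1$ is linear.

In the algorithm and its analysis, we divide $f$ by a constant so that $\nu$ has total variation $1/4$. Then $|f|,|f_\pm|\le1/2$ and $\Delta\le1$ on $\W$.

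Write $|\cdot|$ for the Euclidean norm, and set
\[
\phi_z(w):=f_+(w)+\tfrac12|w-z|^2 .
\]
Let $Z_\eps$ be a $\sqrt{\eps/32}$-net in $\{z\in\R^K:\sum_iz_i=1,\ |z|\le1+\sqrt K\}$ with at most $C_K\eps^{-d/2}$ points.

The algorithm has two subroutines. An \emph{estimator} (Lemma~\ref{lem:est}) receives a portfolio $w$, pulls only $w$, and returns $f(w)$ and $f_+(w)$ to a given accuracy. It keeps its data between requests. \textsc{Search} (Lemma~\ref{lem:search}) minimizes a convex function from approximate values, and each of its queries is answered by a call of \textsc{Evaluate}. The parameters $\eps_n$ and $\eta$ are specified in Section~\ref{sec:upperproof}.

\begin{algorithm}[H]
\caption{Risk-Aware Proximal Search (RAPS), stopped after $n$ pulls}
\footnotesize
\begin{algorithmic}[1]
\State \textbf{Input:} $g$, $K$, $n$.
\State Set $b=0$. For $\gamma=1,\frac12,\frac14,\dots,\eps_n$, create an estimator $\mathcal E_\gamma$ of accuracy $\eta\gamma$.
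\For{each phase $\eps=1,\frac12,\frac14,\dots,\eps_n$}
\If{$g$ is convex} call \textsc{Evaluate} at each vertex of $\W$.
\ElsIf{$g$ is concave} run \textsc{Search} on $f_+$.
\Else{} run \textsc{Search} on $\phi_z$ for each $z\in Z_\eps$.
\EndIf
\State Let $b$ be the smallest value $\hat f$ returned in this phase, and $\hat w$ the corresponding portfolio.
\EndFor
\State Pull $\hat w$ in all remaining rounds.
\Statex
\Procedure{Evaluate}{$w$}
\For{$\gamma=1,\frac12,\frac14,\dots,\eps$}
\State Request estimates $\hat f,\hat f_+$ of $f(w),f_+(w)$ from $\mathcal E_\gamma$.
\If{$\hat f>b+3\gamma$ or $\gamma=\eps$} \Return $\hat f,\hat f_+$.
\EndIf
\EndFor
\EndProcedure
\end{algorithmic}
\end{algorithm}

The number $b$ tracks the optimal risk. \textsc{Evaluate} stops once a portfolio is seen to be worse than $b$, so bad portfolios are cheap but are evaluated only roughly. For most $z$, these rough answers may mislead \textsc{Search}. We will show that they are accurate enough for at least one $z$, which leads to a nearly optimal portfolio.

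\subsection{Regret Analysis}

The letters $c$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on their subscripts.

\subsubsection{Upper Bound Analysis}

\begin{theorem}\label{thm:upper}
Let $g$ be a regular distortion, $P\in\mathcal P_K$ and $n\ge3$. The RAPS algorithm has the following guarantees.
\begin{enumerate}
\item[(a)] If $g$ is concave or convex, then $\E_P[\Reg_n]\le C_g(K\log n)^{C}\,n^{-1/2}$.
\item[(b)] Otherwise, $\E_P[\Reg_n]\le C_{g,K}(\log n)^{C_K}\,n^{-\min\{1/2,\,2/(K+1)\}}$.
\end{enumerate}
\end{theorem}

\subsubsection{Lower Bound Analysis}

The next theorem does not require regularity. It also applies to a learner who explores for free and is judged only on a final recommendation.

\begin{theorem}\label{thm:lower}
Let $g$ be a distortion that is neither concave nor convex, and let $M\ge K$ be an integer. For each $n\ge1$ there is a family of laws on $[0,1]^K$, all with the same mixed moments of order at most $M$, with the following property. For every policy and every portfolio $\hat w$ recommended after $n$ rounds, some $P$ in the family satisfies
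\[
\E_P[\Delta(\hat w)]\ge c_{g,K,M}\,n^{-2/(K+1)} .
\]
The same bound holds with $\Reg_n$ in place of $\Delta(\hat w)$.
\end{theorem}

\begin{corollary}\label{cor:class}
Let $g$ be regular. For fixed $K$, both rates in Theorem~\ref{thm:upper} are minimax optimal up to powers of $\log n$. If also $g(u)\ge u$ for all $u$, the following are equivalent:
\begin{enumerate}
\item[(i)] $\varrho_g$ is coherent;
\item[(ii)] $\Reg_n^*(g,K)\le C_g(K\log n)^Cn^{-1/2}$ for all $K\ge2$ and $n\ge3$;
\item[(iii)] there is $\beta>0$ such that $\Reg_n^*(g,K)=O(n^{-\beta})$ for each fixed $K$;
\item[(iv)] $\Reg_n^*(g,4)=o(n^{-2/5})$.
\end{enumerate}
\end{corollary}

\begin{example}
CVaR at level $5\%$ has minimax exponent $1/2$ for every $K$. Suppose that, for robustness, we discard the worst $0.1\%$ of outcomes before averaging. The exponent is still $1/2$ for $K\le3$, but it is $2/5$ for four arms and $1/10$ for nineteen. The same holds for every regular distortion that is constant near both $0$ and $1$, since it can be neither concave nor convex.
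\end{example}

\subsubsection{The role of dependence}

The laws in Theorem~\ref{thm:lower} share their means and covariances, so revealing these to the learner does not improve the exponent. Independence does improve it, for every $K\ge6$.

\begin{proposition}\label{prop:indep}
For every Lipschitz distortion $g$ and every $n$, there is a policy with $\E_P[\Reg_n]\le C_gKn^{-1/3}$ for all $P\in\mathcal P_K$ under which the arms are independent.
\end{proposition}

\subsubsection{Value-at-risk}

Fix $\alpha\in(0,1)$ and define regret through $f(w):=-q_{Y_w}(\alpha)$. Quantiles cannot be estimated uniformly over all laws, so we restrict the model. Let $\mathcal Q_{K,\alpha,L}$ consist of the laws on $[0,1]^K$ under which each $Y_w$, $w\in\W$, has a density that is at most $L$ everywhere and at least $1/L$ within distance $1/L$ of $q_{Y_w}(\alpha)$.

\begin{theorem}\label{thm:var}
There is $L_0=L_0(K,\alpha)$ such that, for $L\ge L_0$ and $n\ge3$,
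\[
c_{K,\alpha}\,n^{-1/K}\le\inf_{\textup{policies}}\ \sup_{P\in\mathcal Q_{K,\alpha,L}}\E_P[\Reg_n]\le C_{K,L}(\log n)^{C_K}\,n^{-1/K}.
\]
\end{theorem}

\section{Proofs}\label{sec:proofs}

We first construct the two subroutines. We then prove the upper bounds, the lower bounds and the remaining statements.

\subsection{Concentration Analysis}

Let $\gamma\le1$ be a power of $1/2$, and let $\mathcal G_\gamma:=\gamma\mathbb Z\cap[-4/\gamma,4/\gamma]$. For a function $\chi$, put $\Pi(w,x):=\E\chi(x-Y_w)$. An estimator of accuracy $\gamma$ receives an adaptively chosen sequence of portfolios. On receiving $w$, it may pull $w$, and it returns a number $\hat\Pi(w,x)$ for each $x\in\mathcal G_\gamma$. The answer is \emph{correct} if each of these numbers is within $\gamma$ of $\Pi(w,x)$.

For $\chi(y)=y_+$, a correct answer determines $f(w)$ and $f_+(w)$ to within $\gamma$. Indeed, the function minimized in \eqref{eq:RU} has right derivative $\mathbb P(Y_w\le x)-\alpha$. It is therefore $1$-Lipschitz, and beyond either end of the grid it can decrease by at most $\E(|Y_w|-4/\gamma)_+\le\gamma/2$. Minimizing $\hat\Pi(w,x)-\alpha x$ over the grid thus gives every $T_\alpha(w)$ to within $3\gamma$, and $\nu$ has total variation $1/4$.

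\begin{lemma}\label{lem:est}
Let $0<\delta\le1/3$ and $\ell:=\log(1/(\gamma\delta))$. In each case below there is an estimator such that, for every $N$, its first $N$ answers are all correct with probability at least $1-N\delta$, and they always use at most the stated number of pulls.
\begin{enumerate}
\item[(a)] For $\chi(y)=y_+$ and $P\in\mathcal P_K$: \ $C\ell N\gamma^{-2}$ pulls.
\item[(b)] For $\chi(y)=y_+$ and $P\in\mathcal P_K$: \ $C_K\ell^{C_K}\big(N\gamma^{-1}+\gamma^{-2}+\gamma^{-1-d/2}\big)$ pulls.
\item[(c)] For $\chi(y)=\mathbf 1_{\{y\ge0\}}$ and $P\in\mathcal Q_{K,\alpha,L}$: \ $C_{K,L}\ell^{C_K}\big(N\gamma^{-1}+\gamma^{-1-d}\big)$ pulls.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\psi$ is $1$-Lipschitz and $Y'$ is an independent copy of $Y=Y_w$, symmetrization gives
\begin{equation}\label{eq:subg}
\E e^{\lambda(\psi(Y)-\E\psi(Y))}\le\E\cosh(\lambda(Y-Y'))\le e^{\lambda^2}.
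\end{equation}
Empirical means and a union bound over the grid now prove (a).

Put $\kappa=2$ in case (b) and $\kappa=1$ in case (c). From here on, constants may depend on $K$, and in case (c) multiplicative constants may depend on $L$. Let $h_j:=2^{-j}$, and let $J\le C\ell$ be the least nonnegative integer with $h_J^\kappa\le\gamma$. With $\zeta$ standard normal, put $\chi_h(y):=\E\chi(y+h\zeta)$ and
\[
\psi_0:=\chi_1,\qquad\psi_j:=\chi_{h_j}-\chi_{h_{j-1}}\quad(1\le j\le J),\qquad\psi_{J+1}:=\chi-\chi_{h_J}.
\]
Then $\Pi=\sum_{j=0}^{J+1}\Pi_j$, where $\Pi_j(w,x):=\E\psi_j(x-Y_w)$. We estimate each term to within $\gamma_1:=\gamma/(J+2)$.

\smallskip
\emph{Step 1: fine scales have little noise.} Let $\gamma_2\le\gamma/8$ and $j\le J+1$. A batch of
\[
m_j:=\lceil C\ell h_j^\kappa/\gamma_2^2\rceil
\]
fresh pulls of $w$ estimates $\Pi_j(w,\cdot)$ to within $\gamma_2$ on the grid, except with probability $\delta/(J+2)$. In case (b), this follows from \eqref{eq:subg} for $j=0$. For $j\ge1$ it follows from Hoeffding's inequality, since $0\le\chi_h-\chi\le h$ gives $|\psi_j|\le2h_j$. In case (c), we have $|\psi_j|\le1$ and $\E\psi_j(x-Y_w)^2\le Ch_j$, because $\int\psi_j^2\le Ch_j$ for $j\ge1$. Bernstein's inequality then applies, and its linear term is absorbed since $h_j^\kappa\ge\gamma/16$.

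\smallskip
\emph{Step 2: each smoothed term is locally a polynomial.} By Fourier inversion, the $i$-th derivative of the normal density is bounded by $\E|\zeta|^i$. Consequently,
\[
\|\psi_j^{(i)}\|_\infty\le2h_j^{-i}i^{i/2}\qquad(i\ge1,\ j\le J).
\]
Sub-Gaussianity gives $\E\|\X\|_1^i\le(C_0K)^ii^{i/2}$ with a universal $C_0$. Put $c_0:=1/(4eC_0K)$. For each $j\le J$, partition $\W$ into at most $Ch_j^{-d}$ cells of $\ell_\infty$-diameter at most $c_0h_j$.

In a cell with base point $w_0$, write $w=w_0+c_0h_j\xi$ with $\xi\in[-1,1]^K$. Expand $\psi_j(x-Y_{w_0}-c_0h_j\xi^\top\X)$ in $\xi$ and take expectations. The absolute values of the coefficients of degree $i\ge1$ sum to at most
\[
2(c_0C_0K)^i\,i^i/i!\le2\cdot4^{-i}\le2^{-i}.
\]
The Lagrange remainder obeys the same bound, and the constant term is at most $7/\gamma$ in absolute value. Let $\Phi(w)\in[-1,1]^D$, $D\le k^K$, list the monomials in $\xi$ of degree less than $k$. For each $x\in\mathcal G_\gamma$ we have obtained a vector $\beta(x)$ such that, throughout the cell,
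\begin{equation}\label{eq:poly}
|\Pi_j(w,x)-\beta(x)^\top\Phi(w)|\le2^{-k},\qquad|\beta(x)|\le8/\gamma .
\end{equation}

\smallskip
\emph{Step 3: reuse of earlier pulls.} Put $\tau:=\gamma\gamma_1/32$. Each cell keeps an initially empty list of anchors $w^1,\dots,w^r$, together with the matrix $A:=\tau^2I+\sum_i\Phi(w^i)\Phi(w^i)^\top$. When $w$ is requested, we estimate $\Pi_{J+1}(w,\cdot)$ from a fresh batch. For each $j\le J$, we go to the cell of scale $j$ that contains $w$. If $\Phi(w)^\top A^{-1}\Phi(w)>1$, we make $w$ an anchor, update $A$, and estimate $\Pi_j(w,\cdot)$ from a batch of $m_j$ pulls.

Each new anchor at least doubles $\det A$. Bounding the determinant by the trace gives $2^r\le(1+r/\tau^2)^D$, so a cell has at most $\bar r:=\lceil CD\log(D/\tau)\rceil$ anchors. Set $\gamma_2:=\gamma_1/(4\sqrt{\bar r})$. Since $\bar r$ is polynomial in $k$ and $\ell$, we can choose $k\le C\ell$ with $2^{-k}\le\gamma_2$.

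After the possible update, $\Phi(w)^\top A^{-1}\Phi(w)\le1$. The weights $\lambda_i:=\Phi(w^i)^\top A^{-1}\Phi(w)$ satisfy
\[
\Phi(w)=\sum_i\lambda_i\Phi(w^i)+\tau^2A^{-1}\Phi(w),\qquad
\sum_i\lambda_i^2+\tau^2|A^{-1}\Phi(w)|^2\le1 .
\]
We estimate $\Pi_j(w,x)$ by the combination of the anchors' batch estimates with these weights. If all batches are accurate, then by \eqref{eq:poly} the error is at most
\[
\sqrt{\bar r}\,(\gamma_2+2^{-k})+2^{-k}+8\tau/\gamma\le\gamma_1 .
\]

Each request starts at most $J+2$ batches, which gives the probability bound. The total number of pulls is at most
\[
Nm_{J+1}+C\bar r\sum_{j=0}^Jh_j^{-d}m_j\le C\ell^{C_K}\Big(N\gamma^{-1}+\gamma^{-2}\max\{1,\gamma^{1-d/\kappa}\}\Big).
\]
This proves (b) and (c).
\end{proof}

\subsection{Convex Search with Relative Errors}

The next lemma combines the ellipsoid method with finite differences at a random point, an idea used by Lee, Sidford and Vempala \cite{LSV}. We need a version in which the permitted error grows with the suboptimality of the query.

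\begin{lemma}\label{lem:search}
Given an integer $m\ge1$ and $0<\delta\le1/3$, there are a number $\eta_0\ge(Km)^{-C}$ and a randomized procedure \textsc{Search} with the following properties. Whatever answers it receives, it queries at most $(Km)^C\log(1/\delta)$ points of $\W$. Let $\phi$ be continuous and convex on $\W$, let $\eps'>0$, and suppose that
\[
G:=\phi-\min_\W\phi+\eps'\le2^m\eps'.
\]
Then, with probability at least $1-\delta$, either the answer to some query $w$ differs from $\phi(w)$ by more than $\eta_0G(w)$, or some query has $G(w)\le4\eps'$.
\end{lemma}

\begin{proof}
We work in the affine hull of $\W$ and use the shallow-cut lemma \cite[Section~3.3]{GLS}: for a unit vector $u$, the part of the unit ball of $\R^d$ on which $u^\top y\le1/(2d)$ lies in an ellipsoid whose volume is at most $e^{-c/d}$ times that of the ball.

A run starts from the unit ball around the barycenter of $\W$ and has $N_0:=\lceil Cd^2(m+\log K)\rceil$ steps. In each step, choose affine coordinates in which the current ellipsoid is the unit ball, and put $a:=d^{-3/2}/4$. If $[-2a,2a]^d\not\subset\W$, make a shallow cut along a violated facet of $\W$. Otherwise, draw $x$ uniformly from $[-a,a]^d$, query $x$ and $x+se_1,\dots,x+se_d$, and let $\hat v$ be the vector of difference quotients. The step size $s$ is fixed below. If $\hat v=0$, end the run. If not, make the cut that keeps $\{y:\hat v^\top(y-x)\le0\}$.

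Put $\tau:=1/(8\sqrt d)$. Call $x$ \emph{typical} if, for every $i$,
\[
G(x+se_i)\le2G(x)\quad\text{and}\quad S_i(x):=G(x+se_i)+G(x-se_i)-2G(x)\le\tau sG(x).
\]
To bound the probability that this fails, fix $i$ and all other coordinates. Along the resulting segment $[-2a,2a]$, the function $\log_2G$ has at most two monotone pieces, so its total variation is at most $2m$. Divide $[-a,a]$ into intervals of length $r$, where $s\le r\le a/2$. For all but $10m$ of them, $\log_2G$ oscillates by at most $1$ on the $2r$-neighborhood of the interval.

Consider such an interval, and let $\underline G$ be the minimum of $G$ on that neighborhood. By convexity, the slopes of $G$ on the $r$-neighborhood lie in $[-\underline G/r,\underline G/r]$. The second difference $S_i$ is the convolution of the measure $G''$ with $(s-|\cdot|)_+$, so its integral over the interval is at most $2s^2\underline G/r$. Markov's inequality and a union bound over $i$ show that $x$ is atypical with conditional probability at most
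\[
d\Big(\frac{5mr}{a}+\frac{2s}{\tau r^2}\Big).
\]
We choose $r$ and then $s$, both at least $(Km)^{-C}$, to make this at most $1/(2N_0)$. Set $\eta_0:=\tau s/3$. \textsc{Search} consists of $\lceil\log_2(1/\delta)\rceil$ runs. With probability at least $1-\delta$, one of them draws only typical points.

Consider that run, and assume all answers are accurate. Let $v$ be a subgradient of $G$ at a drawn point $x$. Each $v_i$ lies between the backward and forward difference quotients, so
\[
|\hat v_i-v_i|\le S_i(x)/s+3\eta_0G(x)/s\le2\tau G(x),\qquad|\hat v-v|\le G(x)/4 .
\]
Every $y\in\W$ in the current ellipsoid has $|y-x|\le2$. Hence
\begin{equation}\label{eq:cut}
\hat v^\top(y-x)\ge0\quad\Longrightarrow\quad G(y)\ge G(x)+v^\top(y-x)\ge G(x)/2 .
\end{equation}
By convexity, $\{G\le2\eps'\}$ contains a copy of $\W$ scaled by $2^{-m}$, and so a ball of radius $2^{-m}/K$ in the original coordinates. After $N_0$ cuts, the ellipsoid is too small to contain it. Thus there is a first step that discards a point of this set or has $\hat v=0$. A facet cut discards no point of $\W$, so \eqref{eq:cut} applies at that step and gives $G(x)\le4\eps'$.
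\end{proof}

\subsection{Regret Analysis}

\subsubsection{Upper Bounds}\label{sec:upperproof}

The following inequality makes the errors of \textsc{Evaluate}, which are relative to $\Delta$, acceptable to \textsc{Search}.

\begin{lemma}\label{lem:prox}
For every $\eps\in(0,1]$ there is $z\in Z_\eps$ such that
\[
\Delta(w)\le\phi_z(w)-\min_\W\phi_z+\eps/32\qquad\text{for all }w\in\W .
\]
\end{lemma}

\begin{proof}
Let $w^*$ minimize $f$. Take a subgradient of $f_-$ at $w^*$, and let $p$ be its projection onto $\{y:\sum_iy_i=0\}$. Then $|p|\le\sqrt K$, so some $z\in Z_\eps$ has $|w^*+p-z|^2\le\eps/32$. For $w\in\W$, the function $\tilde\phi:=f_-+\frac12|\cdot-z|^2$ satisfies
\[
\tilde\phi(w)-\tilde\phi(w^*)\ge(w^*+p-z)^\top(w-w^*)+\tfrac12|w-w^*|^2\ge-\eps/64 .
\]
Since $f=\phi_z-\tilde\phi$, we get $\Delta(w)\le\phi_z(w)-\phi_z(w^*)+\eps/64$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
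Let $\beta=1/2$ in case (a) and $\beta=\min\{1/2,2/(K+1)\}$ in case (b). Let $\eps_n$ be the largest power of $1/2$ not exceeding $n^{-\beta}$. Use \textsc{Search} with $m=\lceil\log_2(256Kn)\rceil$ and $\delta=n^{-2}$. Let $\eta$ be the largest power of $1/2$ not exceeding $\min\{\eta_0/32,1/16\}$. The number of calls of \textsc{Evaluate} has a deterministic bound $N$, where
\[
N\le(K\log n)^C\ \text{ in case (a)},\qquad N\le C_K(\log n)^C\eps_n^{-d/2}\ \text{ in case (b)}.
\]
Use the estimators from the corresponding part of Lemma~\ref{lem:est}, with $\delta=1/(Nn^2)$. We analyze all phases as if they ran to completion, which can only increase the total regret.

Unless $g$ is convex, we single out one search in each phase: the search on $f_+=f$ if $g$ is concave, and otherwise the search on $\phi_z$ with $z$ from Lemma~\ref{lem:prox}. With $\eps'=\eps/32$, its function $G$ satisfies
\begin{equation}\label{eq:dom}
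\Delta\le G,\qquad\eps/32\le G\le4K\le2^m\eps' .
\end{equation}
There are at most $n$ phases and at most $n$ estimators. So, with probability at least $1-2/n$, all estimator answers are correct and the conclusion of Lemma~\ref{lem:search} holds for each of these searches. We work on this event.

We show by induction that $|b-f^*|\le\eps$ at the start of phase $\eps$. This is true for $\eps=1$. Assume it for the current phase, and consider a call \textsc{Evaluate}$(w)$. If the call reaches a level $\gamma<1$, then $\hat f\le b+6\gamma$ at the previous level, so $\Delta(w)\le6\gamma+2\eta\gamma+\eps$. Together with $\Delta\le1$, this shows that
\begin{equation}\label{eq:cheap}
\text{$\mathcal E_\gamma$ pulls only portfolios with }\Delta(w)\le8\gamma .
\end{equation}
If the call ends at a level $\gamma>\eps$, then $\Delta(w)\ge3\gamma-\eta\gamma-\eps\ge\gamma$. In all cases, the returned values therefore satisfy
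\begin{equation}\label{eq:relative}
|\hat f-f(w)|,\ |\hat f_+-f_+(w)|\le\eta\max\{\Delta(w),\eps\}.
\end{equation}

By \eqref{eq:dom}, these errors are at most $32\eta G(w)\le\eta_0G(w)$. The chosen search thus queries a point with $\Delta\le G\le\eps/8$. If $g$ is convex, such a point is evaluated too, since a concave $f$ is minimized at a vertex. By \eqref{eq:relative}, the new values of $b$ and $\hat w$ satisfy
\[
\Delta(\hat w)-\tfrac1{16}\max\{\Delta(\hat w),\eps\}\le b-f^*\le\tfrac3{16}\eps .
\]
This forces $\Delta(\hat w)\le\eps/4$ and $|b-f^*|\le\eps/2$, which completes the induction.

Let $N_\gamma$ be the number of pulls made by $\mathcal E_\gamma$. By \eqref{eq:cheap},
\begin{equation}\label{eq:total}
n\Reg_n\le n\eps_n+8\sum_\gamma\gamma N_\gamma .
\end{equation}
Recall that $1/\eta\le(K\log n)^C$. In case (a), Lemma~\ref{lem:est}(a) bounds the sum by $(K\log n)^C/\eps_n$. In case (b), Lemma~\ref{lem:est}(b) bounds it by
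\[
C_K(\log n)^{C_K}\sum_\gamma\big(N+\gamma^{-1}+\gamma^{-d/2}\big)\le C_K(\log n)^{C_K}\big(\eps_n^{-1}+\eps_n^{-d/2}\big).
\]
Here $\eps_n^{-1}+\eps_n^{-d/2}\le C_Kn\eps_n$, because $\beta\le1/2$ and $\beta(1+d/2)\le1$. The exceptional event adds at most $2/n$ to $\E_P[\Reg_n]$. Undoing the normalization of $\nu$ contributes a factor $C_g$.
\end{proof}

\subsubsection{Lower Bounds}

For an interval $I=[u_1,u_2]\subset[0,1]$ and a bounded random variable $Z$, put
\[
\Gamma(I,Z):=\int_Iq_Z\Big(\frac{u-u_1}{u_2-u_1}\Big)\,dg(u).
\]
Let $B$ be the unit ball of $\R^K$, and let $Z_0$ be one coordinate of a uniform point of $B$.

\begin{lemma}\label{lem:signs}
Let $g$ be neither concave nor convex. There is a closed interval $I_0\subset(0,1)$, whose midpoint has no neighborhood on which $g$ is affine, such that one of the following holds.
\begin{enumerate}
\item[(i)] There are closed intervals $I_+,I_-\subset(0,1)$, disjoint from $I_0$ and from each other, with $\Gamma(I_+,Z_0)>0>\Gamma(I_-,Z_0)$.
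\item[(ii)] There is a closed interval $I_+\subset(0,1)$, disjoint from $I_0$, with $\Gamma(I_+,Z_0)>0$, and $\Gamma(I_0,Z)\le0$ for every bounded centered $Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $k(t):=-\int_0^tq_{Z_0}$ on $[0,1]$, and $k:=0$ elsewhere. This function is Lipschitz, nonnegative and not identically zero. For $0<y<1-r$, put $g_r(y):=\int k((u-y)/r)\,g(u)\,du$. Then
\[
g_r'(y)=\int k((u-y)/r)\,dg(u),\qquad g_r''(y)=r^{-1}\,\Gamma([y,y+r],Z_0).
\]
As $r\to0$, the functions $g_r/(r\int k)$ converge to $g$. It follows that every open interval on which $g$ is not concave contains an $I$ with $\Gamma(I,Z_0)>0$. Likewise, failure of convexity gives an $I$ with $\Gamma(I,Z_0)<0$.

Let $S_+$ be the set of points of $(0,1)$ that have no neighborhood on which $g$ is concave, and define $S_-$ in the same way for convexity. Both sets are nonempty, since concavity and convexity are local properties. Their union $S$ is the set of points near which $g$ is not affine.

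If $S$ has at least three points, we can pick distinct $u_+\in S_+$, $u_-\in S_-$ and $u_0\in S$. Taking $I_\pm$ close to $u_\pm$, and a short $I_0$ centered at $u_0$, gives (i). Otherwise, $g$ is piecewise affine with exactly one convex and one concave kink. Take $I_+$ close to the first, and a short $I_0$ centered at the second. On $I_0$, the derivative $g'$ is nonincreasing, so Chebyshev's integral inequality gives (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In this proof, constants depend on $g,K,M$, and $h>0$ is below a small constant.

\smallskip
\emph{Step 1: a law under which all portfolios are optimal.} Let $V$ be a standard Cauchy vector in $\R^K$. Its density is proportional to $(1+|u|^2)^{-(K+1)/2}$, and its projections on unit vectors are standard Cauchy. Let $p_0$ be the density of the equal mixture of the uniform law on $B$ and the law of $hV$ conditioned on $B$. By rotation invariance, all its projections on unit vectors have the same density $\bar p$ and distribution function $\bar F$.

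Integrating the Cauchy part over a disc of radius $h+|y|$ in the hyperplane at height $y$ gives
\begin{equation}\label{eq:mask}
\bar p(y)\ge\frac{c\,h}{(h+|y|)^2}\qquad(|y|\le1/2).
\end{equation}
Moreover, $\bar F(0)=1/2$, and $h\bar p(hs)\to1/(2\pi(1+s^2))$ locally uniformly as $h\to0$. Thus
\begin{equation}\label{eq:limit}
H_h(s):=\bar F(hs)\longrightarrow H(s):=\frac12+\frac{\arctan s}{2\pi}\quad\text{in $C^1$ on compact sets}.
\end{equation}

Complete the intervals of Lemma~\ref{lem:signs} to a partition of $[0,1]$ into at most seven intervals. Choose one of them with probability equal to its length. If the chosen interval $I$ is the $j$-th from the left, set
\[
\X:=\frac j{10}(1,\dots,1)+s_IU_I .
\]
Here $0\le s_I\le1/25$, the vector $U_{I_0}$ has density $p_0$, and the other $U_I$ are uniform on $B$. Then $\X\in[0,1]^K$. For $w\in\W$, put $e:=w/|w|$, and note that $K^{-1/2}\le|w|\le1$. The values of $Y_w$ arising from different intervals lie in disjoint ranges, in the same order as the intervals. Therefore
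\begin{equation}\label{eq:blocks}
f(w)=f_0-|w|\sum_Is_I\,\Gamma(I,e^\top U_I),
\end{equation}
where $f_0$ depends only on $g$ and the partition. This identity holds for any laws of the $U_I$ on $B$.

For our rotation invariant laws, the sum does not depend on $e$. Fix $s_{I_0}$ to be a small positive constant. Since $|\Gamma(I_0,e^\top U_{I_0})|\le1$, either case of Lemma~\ref{lem:signs} lets us choose the other scales, depending on $h$, so that the sum is zero. Under the resulting law $P_0$, we have $f\equiv f_0$.

\smallskip
\emph{Step 2: the perturbations.} Write $I_0=[u_1,u_2]$ and $g_0(t):=g(u_1+t(u_2-u_1))$. Define a locally finite measure on $\R$ by $d\lambda:=d(g_0\circ H)/H'$. We claim that some $\varphi\in C_c^\infty(\R)$ has $\int\varphi^{(M)}d\lambda\ne0$.

If not, the $M$-th distributional derivative of $\lambda$ vanishes, so $\lambda$ has a polynomial density. Since $\int H'\,d\lambda\le1$ and $H'(s)$ decays like $s^{-2}$, this polynomial is constant. Then $g_0$ is affine on $H(\R)=(1/4,3/4)$, contrary to the choice of $I_0$. So we may fix $\Psi:=\varphi^{(M)}$, with $\varphi$ supported in some $[-R,R]$, such that
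\begin{equation}\label{eq:Psi}
\int\Psi\,d\lambda=-1 .
\end{equation}

Let $\omega$ be a smooth radial probability density on $\R^d$, supported in the ball of radius $1/4$. For a unit vector $v\in\R_+^K$, identify $v^\perp$ with $\R^d$ and put
\begin{equation}\label{eq:perturb}
p_v(u):=p_0(u)+a\,\Psi'(v^\top u/h)\,\omega\big(u-(v^\top u)v\big).
\end{equation}
If $Rh\le1/4$ and $a>0$ is a small constant, the uniform part of $p_0$ ensures that $|p_v-p_0|\le p_0/2$. Since $\Psi'=\varphi^{(M+1)}$, the perturbation integrates to zero against every polynomial of degree at most $M$. Let $P_v$ be obtained from $P_0$ by giving $U_{I_0}$ the density $p_v$, and let $f_v$ be its risk function. The laws $P_v$ have the same mixed moments of order at most $M$.

\smallskip
\emph{Step 3: the portfolio in direction $v$ gains $ch^2$.} Let $\bar q$ and $q_v$ be the quantile functions of $v^\top U_{I_0}$ under $p_0$ and $p_v$. The second distribution function is $\bar F(y)+ah\Psi(y/h)$, so the quantiles agree at levels outside $H_h([-R,R])$. At a level $t$ in this interval, write $\bar q(t)=hs$ and $q_v(t)=hs'$. Then $s,s'\in[-R,R]$ and $H_h(s)=H_h(s')+ah\Psi(s')$. By the mean value theorem,
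\[
h^{-2}\big(q_v(t)-\bar q(t)\big)=-a\,\Psi(s')/H_h'(s'')
\]
for some $s''$ between $s$ and $s'$. By \eqref{eq:limit}, the left side is uniformly bounded and converges pointwise to $-a(\Psi/H')(H^{-1}(t))$, read as zero outside $(1/4,3/4)$. Bounded convergence and \eqref{eq:Psi} show that $\Gamma(I_0,v^\top U_{I_0})$ increases by $ah^2(1+o(1))$. This increase is the same for all $v$. By \eqref{eq:blocks},
\begin{equation}\label{eq:gain}
\min_\W f_v\le f_v(v/\|v\|_1)\le f_0-c_1h^2 .
\end{equation}

\smallskip
\emph{Step 4: other directions barely change.} Let $\vartheta\in[0,\pi/2]$ be the angle between $w$ and $v$, and put $\sigma:=h+\sin\vartheta$. Let $D_e$ be the change in the density of $e^\top U_{I_0}$ from $p_0$ to $p_v$. It is bounded by a constant and by $\bar p/2$. It is supported in the interval $|y|\le Rh+\frac14\sin\vartheta$. This interval has length at most $C\sigma$, and by \eqref{eq:mask} both projected densities are at least $ch/\sigma^2$ on it.

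Let $\omega_1$ be the one-dimensional marginal of $\omega$. For $\vartheta>0$,
\[
D_e(y)=\frac a{\sin\vartheta}\int\varphi^{(M+1)}(z/h)\,\omega_1\Big(\frac{y-z\cos\vartheta}{\sin\vartheta}\Big)\,dz .
\]
Integrating by parts $M+1$ times bounds this by $C(h/\sin\vartheta)^{M+2}$. Hence, for every $\vartheta$,
\begin{equation}\label{eq:decay}
\|D_e\|_\infty\le C(h/\sigma)^{M+2}.
\end{equation}
The two distribution functions agree outside the supporting interval, and differ by at most $C\sigma\|D_e\|_\infty$ inside it. Dividing by the lower bound on the densities bounds the difference of their quantiles at every level. With \eqref{eq:blocks}, this yields
\begin{equation}\label{eq:far}
|f_v(w)-f_0|\le Ch^2(h/\sigma)^{M-1}\le Ch^3/\sigma .
\end{equation}
By data processing and the chi-square bound, the Kullback--Leibler divergence between the laws of $Y_w$ under $P_0$ and $P_v$ is at most
\begin{equation}\label{eq:KL}
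2\int\frac{D_e^2}{\bar p}\le C\sigma\Big(\frac h\sigma\Big)^{2M+4}\frac{\sigma^2}h=Ch^2\Big(\frac h\sigma\Big)^{2M+1}.
\end{equation}

\smallskip
\emph{Step 5: the direction cannot be found.} Draw $v$ uniformly from the unit vectors of $\R_+^K$. For any fixed $w$, the probability that $\sin\vartheta\le t$ is at most $Ct^d$. Since $2M+1>d$, summing over dyadic ranges of $\sigma/h$ shows that the average of \eqref{eq:KL} over $v$ is at most $Ch^{2+d}=Ch^{K+1}$.

Let $\mathbb P_0$ and $\mathbb P_v$ be the laws of the whole interaction, including $\hat w$. The chain rule expresses $\mathrm{KL}(\mathbb P_0\|\mathbb P_v)$ as a sum of $n$ one-step divergences, averaged under $\mathbb P_0$. As $\mathbb P_0$ does not depend on $v$, the average of $\mathrm{KL}(\mathbb P_0\|\mathbb P_v)$ over $v$ is at most $Cnh^{K+1}$. Take $h:=c_2n^{-1/(K+1)}$ with $c_2$ small. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/4$.

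Let $A_v$ be the event that the sine of the angle between $\hat w$ and $v$ is less than $\sqrt h$. The average of $\mathbb P_0(A_v)$ is at most $Ch^{d/2}\le1/4$. So some $v$ has $\mathbb P_v(A_v)\le1/2$. Outside $A_v$, \eqref{eq:gain} and \eqref{eq:far} give
\[
\Delta(\hat w)\ge c_1h^2-Ch^{5/2}\ge c_1h^2/2 .
\]
Thus $\E_{P_v}[\Delta(\hat w)]\ge c_1h^2/4$. Choosing $\hat w$ uniformly among $w_1,\dots,w_n$ gives the bound on the regret.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:class}]
It remains to prove a lower bound of order $n^{-1/2}$. Let $\X=\zeta(1,\dots,1)\pm\eps(1,0,\dots,0)$, with $\zeta$ standard normal and $\eps=1/(2\sqrt n)$. The risk of a portfolio is $\varrho_g(\zeta)$ minus or plus $\eps$ times its first weight, so its two gaps add up to $\eps$. The divergence between the two interactions is at most $2n\eps^2$, and their total variation distance is at most $1/2$. The two expected regrets therefore add up to at least $\eps/2$. With Theorem~\ref{thm:lower}, this proves optimality.

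Theorem~\ref{thm:upper}(a) shows that (i) implies (ii), which implies (iii) and (iv). A convex distortion with $g(u)\ge u$ is the identity. So if (i) fails, $g$ is neither concave nor convex, and Theorem~\ref{thm:lower} rules out both (iii) and (iv).
\end{proof}

\subsubsection{Independent Arms and Value-at-Risk}

\begin{proof}[Proof of Proposition~\ref{prop:indep}]
Pull each arm $m=\lceil n^{2/3}\rceil$ times. Let $\hat f$ be the risk function under the product of the empirical marginals, and play its minimizer afterwards. Let $W_i$ be the Wasserstein-$1$ distance between the true and empirical laws of arm $i$. If $F_i$ is the distribution function of that arm, then $\E W_i\le m^{-1/2}\int\sqrt{F_i(1-F_i)}\le Cm^{-1/2}$.

The functional $\varrho_g$ is Lipschitz for this distance. Coupling the arms independently therefore gives $\sup_\W|\hat f-f|\le C_g\sum_iW_i$. Since $\Delta\le C_g$, the expected regret is at most $C_g(Km/n+K/\sqrt m)$. This also holds if the horizon ends during exploration.
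\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:var}]
\emph{Upper bound.} The function $f$ takes values in $[-1,0]$ and is $1$-Lipschitz for the $\ell_1$-norm. Consider a correct answer of the estimator in Lemma~\ref{lem:est}(c), with accuracy $\gamma\le1/(2L^2)$. By the lower density bound, the first grid point with $\hat\Pi(w,x)\ge\alpha$ is within $2L\gamma$ of $q_{Y_w}(\alpha)$. So we can estimate $f$ to any accuracy with the pull count of Lemma~\ref{lem:est}(c), after changing $C_{K,L}$.

Run RAPS with these estimators, with $\eta=1/16$, and with $\eps_n$ the largest power of $1/2$ not exceeding $n^{-1/K}$. In phase $\eps$, replace the searches by calls of \textsc{Evaluate} on an $\eps/8$-net of $\W$ for the $\ell_1$-norm. The function $f_+$ is not needed. There are $N\le C_K\eps_n^{-d}$ calls in total, and each phase evaluates a point with $\Delta\le\eps/8$. The proof of \eqref{eq:total} therefore applies and gives
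\[
n\,\E_P[\Reg_n]\le2+n\eps_n+C_{K,L}(\log n)^{C_K}\eps_n^{-d}.
\]
Since $d=K-1$, this is the claimed bound.

\smallskip
\emph{Lower bound.} We modify the proof of Theorem~\ref{thm:lower}, with $M=K$ and constants depending on $K,\alpha$. Use three intervals, of which the middle one, $I_0$, is centered at $\alpha$. Let all scales be $1/25$, and let all $U_I$ be uniform on $B$, so that $p_0$ is now the uniform density. For this law and its perturbations, $-f(w)$ equals a constant plus $|w|/25$ times the median of $e^\top U_{I_0}$. In particular, $f$ is constant under $P_0$.

Define $p_v$ by \eqref{eq:perturb}, choosing $\varphi$ so that $\Psi(0)=-1$. Every projection of $p_v$ has a density that is at most $C$ everywhere and at least $c$ on $[-1/2,1/2]$. In direction $v$, the distribution function at $0$ is $1/2-ah$, so the median is at least $ch$. Hence $\min_\W f_v\le f_0-c_1h$.

The bound \eqref{eq:decay} is unchanged, and the lower bound on the projected densities is now a constant. In any direction, the median therefore moves by at most $C\sigma(h/\sigma)^{M+2}\le Ch^2/\sigma$. This is at most $Ch$, so for small $h$ all the laws belong to $\mathcal Q_{K,\alpha,L_0}$ with a suitable $L_0(K,\alpha)$. The divergence of one pull is at most $Ch(h/\sigma)^{2M+3}$, and its average over $v$ is at most $Ch^{1+d}=Ch^K$.

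Step~5 now applies with $h=c_2n^{-1/K}$. For some $v$, with probability at least $1/2$, the recommended portfolio has $\Delta(\hat w)\ge c_1h-Ch^{3/2}\ge c_1h/2$. This proves the lower bound.
\end{proof}

\end{document}
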